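# Recognizing Matroid Intersection Polytopes Is NEXP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frank, Király, Pap and Pritchard showed that generalized polymatroids can be recognized from a linear description in polynomial time. They asked for characterizations of intersections of two matroids, intersections of two generalized polymatroids, and lattice polyhedra. We prove that deciding whether a given linear system describes the common independent set polytope of two matroids is NEXP-complete. Hence, unconditionally, this problem lies in neither NP nor coNP. For the same kind of input, it is NEXP-hard even to distinguish an intersection of two matroids from an independence system on $N$ elements that needs more than $N^{1/9}$ matroids. Recognizing intersections of two generalized polymatroids, or submodular flow polyhedra, is EXP-complete, and recognizing lattice polyhedra is EXP-hard. When all independent sets are listed in the input, distinguishing two matroids from more than $k$ is NP-hard for each fixed $k\ge2$. In contrast, for full-dimensional intersections of two generalized polymatroids, box-total dual integrality can be certified in polynomial time.

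## 1 Introduction

Edmonds [7] introduced good characterizations in his work on matroids: a property has one if both its presence and its absence have short, checkable proofs. His matroid intersection theorem [8] is a model example. It also shows that the common independent set polytope of two matroids is the intersection of the two matroid polytopes. Submodular flows [9], lattice polyhedra [16, 17] and generalized polymatroids [11] later extended the theorem to larger classes of linear programs. This paper asks whether one can tell that a given linear program belongs to one of these classes.

An *independence system* $\mathcal I$ on a finite set $E$ is a nonempty family closed under taking subsets. Let $P(\mathcal I)$ be the convex hull of the characteristic vectors $\chi_I$, $I\in\mathcal I$. Let $\mu(\mathcal I)$ be the least number of matroids on $E$ whose intersection is $\mathcal I$. We call $P(\mathcal I)$ a *matroid intersection polytope* if $\mu(\mathcal I)\le2$.

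A *generalized polymatroid* (*g-polymatroid*) is the empty set or a polyhedron
$$\{x\in\mathbb R^E : p(S)\le x(S)\le b(S)\text{ for all }S\subseteq E\},$$
where $p$ is supermodular, $b$ is submodular, $p(\varnothing)=b(\varnothing)=0$, and $b(S)-p(T)\ge b(S\setminus T)-p(T\setminus S)$ for all $S,T$. Infinite values are allowed. A nonempty g-polymatroid is integral exactly when $p$ and $b$ are [11].

**Definition 1.1 (Lattice polyhedron, submodular flow polyhedron).** Let $\mathcal L$ be a finite lattice and let $b:\mathcal L\to\mathbb R$ be submodular. Let $a:\mathcal L\to\{0,\pm1\}^E$ have supermodular coordinates $a_e$ that satisfy
$$|a_e(s)-a_e(s')|\le1,\qquad |a_e(s)-a_e(s')+a_e(s'')|\le1\qquad(s\le s'\le s''). \tag{1}$$
The intersection of $\{x: a(s)x\le b(s)\text{ for all }s\in\mathcal L\}$ with a box is a *lattice polyhedron*. It is a *submodular flow polyhedron* if $E$ is the arc set of a digraph, $\mathcal L$ is a ring family of node sets, and $a(Z)x=x(\delta^{\rm in}Z)-x(\delta^{\rm out}Z)$. It has *integer data* if $b$ and the finite bounds of the box are integral.

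A ring family is a family closed under union and intersection. Crossing families give the same submodular flow polyhedra [13]. For lattice polyhedra one often requires the box to be nonnegative, and our theorems hold under either convention. Every matroid intersection polytope is a submodular flow polyhedron with integer data and a nonnegative box [9].

Frank, Király, Pap and Pritchard [12] characterized g-polymatroids as the polyhedra that have a description with laminar optimal dual solutions. They also gave a polynomial-time recognition algorithm. In their Section 8 they asked for characterizations of three further classes: intersections of two g-polymatroids, families of common independent sets of two matroids, and lattice polyhedra. We show that none of the three can be recognized from a linear description in polynomial time.

### 1.1 Results

In the first two theorems the input is an explicit list of rational linear inequalities. All reductions are polynomial-time many-one reductions.

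**Theorem 1.2.** *It is NEXP-complete to decide whether the input describes a matroid intersection polytope. The same holds for intersections of two integral g-polymatroids, and for submodular flow polyhedra with integer data.*

**Theorem 1.3.** *It is EXP-complete to decide whether the input describes an intersection of two g-polymatroids. The same holds for submodular flow polyhedra. For lattice polyhedra the problem is EXP-hard.*

The time hierarchy theorems [2] give $\mathrm P\ne\mathrm{EXP}$ and $\mathrm{NP}\ne\mathrm{NEXP}$. They also exclude $\mathrm{NEXP}\subseteq\mathrm{coNP}$, which would imply $\mathrm{NP}=\mathrm{coNP}=\mathrm{NEXP}$. So the properties in Theorem 1.2 have neither half of a good characterization, and this conclusion needs no complexity assumption.

The hardness in both theorems comes from the following gap theorem.

**Theorem 1.4.** *Let $\Lambda$ be a language in NEXP. From a word $z$ one can compute in polynomial time a box-totally dual integral (box-TDI) system describing $P(\mathcal I)$, for an independence system $\mathcal I$ on $N$ elements, such that:*

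1. *if $z\in\Lambda$, then $\mu(\mathcal I)\le2$;*
2. *if $z\notin\Lambda$, then $\mu(\mathcal I)>N^{1/9}$, and $P(\mathcal I)$ is neither an intersection of at most $N^{1/9}$ integral g-polymatroids nor a lattice polyhedron with integer data.*

*If $\Lambda$ is in EXP, this can be achieved with the words "integral" and "with integer data" deleted from item 2.*

The problem stays hard when the input is not succinct.

**Theorem 1.5.** *Fix $k\ge2$. For an independence system of rank $\max\{122,\,2k^2+61\}$, given by the list of all its members, it is NP-hard to distinguish $\mu(\mathcal I)\le2$ from $\mu(\mathcal I)>k$. For such lists of rank $122$, deciding $\mu(\mathcal I)\le2$ is NP-complete.*

A common reason to recognize these polyhedra is to prove integrality. In full dimension, that part can be done efficiently.

**Theorem 1.6.** *There is a polynomial-time algorithm that, given a rational system describing a full-dimensional polyhedron $P$, correctly reports one of the following:*

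- *$P$ is not an intersection of two g-polymatroids;*
- *the facet inequalities of $P$, scaled to have coefficients in $\{0,\pm1\}$, form a box-TDI system.*

The systems in Theorem 1.4 always have optimal duals supported on the union of two laminar families. So the laminar characterization of [12] does not extend to two families, even if $N^{1/9}$ g-polymatroids are allowed.

We prove Theorem 1.6 in Section 2. Section 3 contains the main construction, which hides an arbitrary matroid existence problem inside a simple polytope. Section 4 shows that this existence problem is hard, and Section 5 completes the proofs.

**Preliminary definitions.** We write $S+p$ for $S\cup\{p\}$. A *polymatroid function* is a finite, monotone, submodular function $f$ with $f(\varnothing)=0$. A set $S$ is *closed* for $f$ if $f(S+p)\ge f(S)+1$ for every $p\notin S$. For integer $f$ the closed sets are the usual flats. We use two standard facts [8, 23].

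**(F1)** Let $\mathcal F$ be closed under intersection and contain $\varnothing$ and the ground set. Let $\operatorname{cl}U$ be its least member containing $U$. Suppose that $\rho:\mathcal F\to\mathbb Z$ is strictly increasing, $\rho(\varnothing)=0$, and
$$\rho(F)+\rho(G)\ge\rho(F\cap G)+\rho(\operatorname{cl}(F\cup G)) \tag{2}$$
for all incomparable $F,G\in\mathcal F$. Then $\rho\circ\operatorname{cl}$ is a polymatroid function whose closed sets are the members of $\mathcal F$.

**(F2)** If $f$ is an integer polymatroid function, then $\{I:|I\cap Y|\le f(Y)\text{ for all }Y\}$ is a matroid. Its rank function is $U\mapsto\min_Y\,(f(Y)+|U\setminus Y|)$.

### 1.2 Related Work

Intersections of two matroids have been characterized within special classes. Fekete, Firla and Spille [10] treated the matchings of a graph. Kashiwabara, Okamoto and Uno [18] treated all systems whose minimal dependent sets have two elements, and there $\mu\le2$ can be tested in polynomial time. See [1] for recent work on systems with $\mu\le k$. We know of no earlier hardness result for deciding $\mu\le2$.

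On the polyhedral side, the known characterizations relate the classes to one another. Submodular flow polyhedra are the coordinate projections of intersections of two g-polymatroids [13]. Schrijver [22], and Fujishige and Peis [15], reduced certain lattice polyhedra to submodular flows. Testing whether a general system is box-TDI is coNP-hard [5].

Several of our tools come from earlier work. The proof in Section 2 adapts the uncrossing argument of [12, Theorem 4.4] to two colours. The integer version of our intermediate problem is essentially Deaett's matroid minimum rank problem (see [4]). It is related to the extension of partial set functions, studied in [3, 12, 24]. The construction in Section 3 exploits the known failure of amalgamation for matroids [19]. Placing copies of a structure on the blocks of a finite geometry is a technique from vertex Ramsey theory [6]. Our dependency formulas are a variant of the dependency quantified Boolean formulas of [21].

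## 2 Certifying Integrality

Let $P\subseteq\mathbb R^N$ be full-dimensional and described by rational inequalities $a_jx\le\beta_j$, where $a_j=\pm\chi_{S_j}$ and $S_j\neq\varnothing$. Put $h(a)=\sup_{x\in P}ax$.

Sets $S,T$ *conflict* if $S\cap T$, $S\setminus T$ and $T\setminus S$ are all nonempty. Two rows with conflicting supports $S,T$ have an *uncrossing* $a',a''$ with the same sum. For rows of equal sign it consists of $\chi_{S\cap T}$ and $\chi_{S\cup T}$, taken with that sign. For the rows $\chi_S,-\chi_T$ it consists of $\chi_{S\setminus T}$ and $-\chi_{T\setminus S}$.

**Definition 2.1.** The *obstruction graph* has one node for each inequality. Nodes $i,j$ are adjacent if $S_i,S_j$ conflict and their uncrossing satisfies $h(a')+h(a'')>\beta_i+\beta_j$.

**Theorem 2.2.**

1. *If the system is irredundant and $P$ is an intersection of two g-polymatroids, then the obstruction graph is bipartite.*
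2. *If the obstruction graph is bipartite, then every objective with finite optimum has an optimal dual supported on the union of two laminar families, and the system is box-TDI.*

*Proof.* In part 1, each inequality defines a facet, so it occurs in the description of one of the two g-polymatroids. Colour it accordingly. The submodular, supermodular and cross-inequalities show that nodes of equal colour are nonadjacent.

For part 2, fix a proper 2-colouring. The optimal dual face is bounded, because a ray of it would make some inequality an implicit equality. Choose an optimal dual $y$ that maximizes $\sum y_j$ and, subject to this, maximizes $\sum y_j(N-|S_j|)^2$.

Suppose that $i,j$ have equal colour, $y_i,y_j>0$, and $S_i,S_j$ conflict. Then $h(a')+h(a'')\le\beta_i+\beta_j$. Let $y',y''$ be optimal duals for the objectives $a',a''$. Decrease $y_i$ and $y_j$ by a small $\varepsilon>0$ and add $\varepsilon(y'+y'')$. The result is again an optimal dual.

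Since $a'$ has an entry $\pm1$, we have $\sum_l y'_l\ge1$. If equality holds, then $a'$ is a convex combination of rows, and all these rows must equal $a'$. The same holds for $y''$. So either the first sum has increased, or it is unchanged and the second has increased. Both cases contradict the choice of $y$.

Thus the support of $y$ is laminar within each colour. The incidence matrix of a union of two laminar families is totally unimodular. A system whose optimal duals can always be supported on totally unimodular submatrices is box-TDI [23, Theorem 5.35]. ∎

*Proof of Theorem 1.6.* Remove redundant inequalities by linear programming. If some facet normal is not a multiple of a $0/1$ vector, report the first alternative. Otherwise compute the obstruction graph by linear programming, test whether it is bipartite, and apply Theorem 2.2. ∎

## 3 Hiding a Matroid in an Intersection

**Definition 3.1.** A *closure instance* $(X,\mathcal S,r)$ consists of a finite set $X$, a nonempty family $\mathcal S$ of proper subsets of $X$, and a positive integer $r$ written in unary. A *realization* is a polymatroid function $g$ on $X$ with $g(X)\le r$ for which every member of $\mathcal S$ is closed.

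**Theorem 3.2.** *Given a closure instance and $k\ge2$ in unary, one can compute in polynomial time a box-TDI system describing $P(\mathcal I)$, for an independence system $\mathcal I$ of rank $r+1+\max\{2k^2,r+1\}$, with the following properties.*

1. *If the instance has an integer realization, then $\mu(\mathcal I)\le2$.*
2. *If $\mu(\mathcal I)\le k$, then the instance has an integer realization.*
3. *If $P(\mathcal I)$ is an intersection of at most $k$ g-polymatroids or a lattice polyhedron, then the instance has a realization. If the g-polymatroids are integral, or the lattice polyhedron has integer data, then it has an integer realization.*

*If $k\ge s:=|X|+|\mathcal S|+r$, the ground set of $\mathcal I$ has $O(s^4k^8)$ elements.*

**Overview.** The first matroid contains the unknown realization, and it cuts out each set of $\mathcal S$ by hyperplanes. The second matroid allows so few elements from the unknown part that the intersection records only the hyperplanes. We can therefore write down the intersection without knowing whether the first matroid exists. Another representation might distribute the hyperplanes among $k$ matroids. We use many copies of the instance, so that one of these matroids must still contain a whole copy.

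### 3.1 Labelled Planes

**Lemma 3.3.** *Given positive integers $m,k$, one can construct in time polynomial in $mk$ a set $V$ of $O((mk)^4)$ points, a family of $O((mk)^3)$ subsets called planes, and for each plane a labelling of its points with $m$ labels, such that:*

1. *two distinct planes share at most one point;*
2. *for every $U\subseteq V$ with $|U|\ge|V|/k$, some plane contains a point of $U$ of every label.*

*Proof.* Put $t=6mk+1$, take a prime $q$ with $2t\le q\le4t$, and let $V=\mathbb F_q^4$. Any four of the vectors $\gamma_j=(1,j,j^2,j^3)$, $j\in[2t]$, are linearly independent. The planes are the cosets of $\operatorname{span}(\gamma_{2i-1},\gamma_{2i})$ for $i\in[t]$, so property 1 holds. Fix a point $v_0$ in each plane. For $0\le a,b<q$, give $v_0+a\gamma_{2i-1}+b\gamma_{2i}$ the label $b\bmod m$. Each label occupies at least a $1/(2m)$ fraction of the plane.

Suppose that $U$ has density $\delta\ge1/k$ and misses a label in every plane. Let $u_i(v)$ be the density of $U$ on the line $v+\mathbb F_q\gamma_{2i-1}$. Labels are constant along these lines, so $u_i$ vanishes on at least a $1/(2m)$ fraction of $V$.

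The Fourier coefficient of $u_i$ at $\xi$ equals that of $\chi_U$ when $\xi\cdot\gamma_{2i-1}=0$, and is zero otherwise. A nonzero $\xi$ is orthogonal to at most three of the $\gamma_j$. Parseval's identity gives
$$\frac{t\delta^2}{2m}\le\sum_{i=1}^t\mathbb E_v\,(u_i(v)-\delta)^2\le3\delta .$$
Hence $t\le6mk$, a contradiction. ∎

### 3.2 The Construction

Put $d=\max\{2k^2,r+1\}$ and $R=d+r+1$. Apply Lemma 3.3 with $m=2|\mathcal S|$, assigning two labels to each member of $\mathcal S$. Let $S(\pi,v)\in\mathcal S$ correspond to the label of the point $v$ in the plane $\pi$.

The ground set $E$ is the disjoint union of the following sets:

- for each plane $\pi$, a copy $X_\pi$ of $X$ and a set $O_\pi$ of size $d$;
- for each point $v$, a set $B_v$ of size $2k^2R$.

For $Y\subseteq X$, let $\pi[Y]$ be the union of $O_\pi$ and the copy of $Y$ in $X_\pi$. Define
$$A=\bigcup_\pi\pi[X],\qquad H_v=B_v\cup\bigcup_{\pi\ni v}\pi[S(\pi,v)].$$
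Our system is
$$0\le x\le1,\qquad x(E)\le R,\qquad x(A)\le d,\qquad x(H_v)\le R-1\quad(v\in V). \tag{3}$$
Let $\mathcal I$ consist of the sets whose characteristic vectors satisfy (3). It has rank $R$, and the bound on $|E|$ in Theorem 3.2 follows from Lemma 3.3.

**Proposition 3.4.** *System (3) is box-TDI and describes $P(\mathcal I)$. The inequalities for $E$ and for the sets $H_v$ define facets.*

*Proof.* The polytope contains $0$ and the unit vectors, so it is full-dimensional. For $v\ne v'$ we have $H_v\cap H_{v'}\subseteq A$, and hence
$$h(\chi_{H_v\cap H_{v'}})+h(\chi_{H_v\cup H_{v'}})\le d+R\le2(R-1).$$
Singletons and $E$ conflict with no set. So every edge of the obstruction graph contains the inequality for $A$, and Theorem 2.2 applies. In particular the polytope is integral.

An $R$-subset of $B_v$ violates only the inequality for $H_v$. A set of $R-1$ elements of $B_v$ and two elements of another $B_{v'}$ violates only the inequality for $E$. So these inequalities are irredundant. ∎

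**Proposition 3.5.** *If there is an integer realization $g$, then $\mu(\mathcal I)\le2$.*

*Proof.* Call $\pi[F]$ a *local set* if $F$ is closed for $g$. Let $\mathcal F$ consist of $\varnothing$, $E$, the sets $H_v$ and the local sets. By Lemma 3.3(1), the intersection of two different sets $H_v$ is empty or local. The same holds for the intersection of a local set with any member of $\mathcal F$. So $\mathcal F$ is closed under intersection. Put
$$\rho(\varnothing)=0,\qquad\rho(\pi[F])=d+g(F),\qquad\rho(H_v)=R-1,\qquad\rho(E)=R.$$
Every local set has value at most $R-1$. A local set inside $H_v$ has value at most $R-2$, because $g(S)\le r-1$ for $S\in\mathcal S$. It follows that $\rho$ is strictly increasing.

We check (2). If $F=H_v$, then $\rho(\operatorname{cl}(F\cup G))\le\rho(F)+1$ and $\rho(F\cap G)\le\rho(G)-1$. For local sets of the same plane, (2) follows from the submodularity of $g$. Local sets of different planes are disjoint, and their values sum to at least $2d\ge R$.

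By (F1) and (F2), $M_1=\{I:|I\cap F|\le\rho(F)\text{ for all }F\in\mathcal F\}$ is a matroid. So is $M_2=\{I:|I\cap A|\le d\}$. The constraint of $M_2$ implies the constraints of all local sets. Thus $M_1\cap M_2=\mathcal I$. ∎

### 3.3 Recovering a Realization

A *majorant* is a finite, monotone, submodular function $f$ on the subsets of $E$ with $f(I)\ge|I|$ for all $I\in\mathcal I$. It *covers* the point $v$ if $f(H_v)\le R-1$.

We will use the following observation twice.

**Observation 3.6.** *If $p\notin H_v$, then $H_v+p$ contains a member of $\mathcal I$ of size $R$, namely $p$ together with any $R-1$ elements of $B_v$.*

**Proposition 3.7.** *If at most $k$ majorants together cover $V$, then there is a realization. If they are integer-valued, there is an integer realization.*

*Proof.* Some majorant $f$ covers a set $U$ of at least $|V|/k$ points. Submodularity and Observation 3.6 give
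$$f(W+p)-f(W)\ge f(H_v+p)-f(H_v)\ge1\qquad(v\in U,\ W\subseteq H_v,\ p\notin H_v). \tag{4}$$
Take a plane $\pi$ as in Lemma 3.3(2). For each $S\in\mathcal S$ there are distinct $v,v'\in U\cap\pi$ with $S(\pi,v)=S(\pi,v')=S$. Apply (4) to $v'$, with $W=\pi[S]$ and $p\in B_v$. This gives $f(\pi[S])\le f(H_v)-1\le R-2$. Now define
$$g(Y)=\min\{f(\pi[Y]),R-1\}-f(O_\pi)\qquad(Y\subseteq X).$$
Truncating a monotone submodular function preserves both properties, and $f(O_\pi)\le R-2$. So $g$ is a polymatroid function. Since $O_\pi\in\mathcal I$, we have $g(X)\le R-1-d=r$. Each $S\in\mathcal S$ is closed, by (4) and the bound $f(\pi[S])\le R-2$. ∎

It remains to obtain majorants from each kind of representation.

**Proposition 3.8.** *If $\mathcal I=M_1\cap\dots\cap M_k$ for matroids $M_i$, then their rank functions are majorants that cover $V$.*

*Proof.* They are clearly majorants. Suppose that none covers $v$. Call a flat of $M_i$ *big* if it has rank at most $R-1$ and contains at least $2kR$ elements of $B_v$.

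Any $R-1$ elements of $B_v$ are independent, so they span any big flat that contains them. Two big flats of the same matroid therefore share fewer than $R$ elements of $B_v$. If a matroid had $2k$ big flats, they would contain at least
$$4k^2R-\binom{2k}{2}R>|B_v|$$
elements of $B_v$. So the $k$ matroids have fewer than $2k^2\le d$ big flats in total.

No big flat contains $H_v$, since $v$ is not covered. Choose an element of $H_v$ outside each big flat. Add elements of $B_v$ to obtain a set $J\subseteq H_v$ of size $R-1$. As $|J\cap A|\le d$, we have $J\in\mathcal I$.

The span of $J$ in $M_i$ has rank $R-1$ and is not big, so it contains fewer than $2kR$ elements of $B_v$. Hence some $p\in B_v$ lies outside all $k$ spans. Then $J+p$ is a common independent set of size $R$ inside $H_v$, contradicting (3). ∎

**Proposition 3.9.** *If $P(\mathcal I)$ is an intersection of $k$ g-polymatroids, then $k$ majorants cover $V$. If it is a lattice polyhedron, then two majorants cover $V$. In both cases integer data give integer majorants.*

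*Proof.* A facet inequality of a full-dimensional polytope occurs, up to positive scaling, in every finite description of it.

Let $b_1,\dots,b_k$ be the upper bound functions of the g-polymatroids. The functions
$$f_i(U)=\min\Bigl\{R,\ \min_{U'\supseteq U}b_i(U')\Bigr\}$$
are majorants. By Proposition 3.4, for each $v$ some $b_i(H_v)$ equals $R-1$. So they cover $V$.

Now let $P(\mathcal I)$ be a lattice polyhedron with data $\mathcal L,a,b$. By Proposition 3.4 there is $t\in\mathcal L$ with $a(t)=\chi_E$ and $b(t)=R$. If $s$ is comparable with $t$, then (1) shows that $a(s)$ is the characteristic vector of a set $E(s)$. For $s\le s'\le t$, the second inequality in (1) gives $E(s)\subseteq E(s')$. Together with the supermodularity of $a$, this yields
$$E(s\vee s')\supseteq E(s)\cup E(s'),\qquad E(s\wedge s')\supseteq E(s)\cap E(s')\qquad(s,s'\le t).$$
Consequently
$$f^-(U)=\min\{b(s):s\le t,\ E(s)\supseteq U\}$$
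is finite, monotone and submodular. It is a majorant because the inequalities $a(s)x\le b(s)$ are valid for $P(\mathcal I)$. Reversing the lattice order gives a majorant $f^+$, defined using the elements $s\ge t$.

Given $v$, choose $s$ with $a(s)=\chi_{H_v}$ and $b(s)=R-1$. We have
$$a(s\wedge t)+a(s\vee t)\ge\chi_{H_v}+\chi_E,\qquad b(s\wedge t)+b(s\vee t)\le2R-1.$$
So both $E(s\wedge t)$ and $E(s\vee t)$ contain $H_v$, and at least one contains it properly. By Observation 3.6 the corresponding value of $b$ is at least $R$. The other value is then at most $R-1$, so $f^-$ or $f^+$ covers $v$. ∎

Propositions 3.4, 3.5 and 3.7–3.9 together prove Theorem 3.2.

## 4 Hardness of Realizing Closed Sets

**Theorem 4.1.**

1. *Deciding whether a closure instance has an integer realization is NP-hard for $r=60$.*
2. *With $r$ part of the input, it is NEXP-hard.*
3. *It is EXP-hard to distinguish instances with an integer realization from instances with no realization.*

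**Overview.** We first show that closed sets can prescribe function values along chains. We then encode the satisfying assignments of a formula by polymatroid functions of rank 60. Finally we pack exponentially many such functions into one function on a ground set of polynomial size. Polynomially many prescribed values suffice to enforce equalities between them.

### 4.1 Flags

A *flag of height $r$* on a set $X$ consists of sets $\varnothing=F_0\subset\dots\subset F_t=X$, elements $p_i\in F_i\setminus F_{i-1}$, and integers $0=r_0<\dots<r_t=r$. A polymatroid function $f$ *fits* the flag if
$$f(\{p_1,\dots,p_i\})=f(F_i)=r_i\qquad\text{for all }i.$$
It fits *strictly* if in addition $F_0,\dots,F_t$ are closed.

**Lemma 4.2.** *From a nonempty list of flags of height $r$, with $r$ in unary, one can compute in polynomial time a closure instance with the same $r$ such that:*

1. *if an integer polymatroid function fits all the flags strictly, there is an integer realization;*
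2. *if there is an (integer) realization, some (integer) polymatroid function fits all the flags.*

*Proof.* We use the usual expansion of a polymatroid into a matroid [23]. The ground set is $X\times[r]$. For each flag and each $s=r_{i-1}+j$ with $0\le j<r_i-r_{i-1}$, put into $\mathcal S$ the set
$$U_s=(F_{i-1}\times[r])\cup(\{p_i\}\times[j]).$$
Also write $U_r=X\times[r]$ and $q_{s+1}=(p_i,j+1)\in U_{s+1}\setminus U_s$.

For part 1, let $f$ fit strictly. By (F2),
$$g(U)=\min_{Y\subseteq X}\bigl(f(Y)+|U\setminus(Y\times[r])|\bigr)$$
is a matroid rank function, and $g(U_s)\le s$ for all $s$. Let $p\notin U_s$. We show that each term in the minimum for $U_s+p$ is at least $s+1$.

If $Y\not\supseteq F_{i-1}$, the term is at least $r$. If $Y\supseteq F_{i-1}+p_i$, it is at least $r_i$. In the remaining case it is at least $f(Y)+j\ge s$. One more unit is contributed either by $p$, if $p\notin Y\times[r]$, or by $f(Y)$, since otherwise $Y$ properly contains the closed set $F_{i-1}$. So $U_s$ is closed.

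For part 2, let $g$ be a realization. Then $g(U_{s+1})\ge g(U_s)+1$ and $g(U_r)\le r$, so $g(U_s)\le s$. By submodularity, adding $q_{s+1}$ to $\{q_1,\dots,q_s\}\subseteq U_s$ increases $g$ by at least $1$. Hence $g(\{q_1,\dots,q_s\})\ge s$. The function $f(Y)=g(Y\times[r])$ therefore satisfies $r_i\le f(\{p_1,\dots,p_i\})\le f(F_i)\le r_i$. ∎

### 4.2 A Polymatroid for a Formula

Call a nonempty CNF formula $\Phi$ *normal* if each clause has three literals on distinct variables, and any two variables occur together in at most one clause. It is *Horn* if each clause has at most one positive literal. A *weighting* assigns real numbers to the literals so that
$$w(v)+w(\bar v)\le1\ \text{ for each variable }v,\qquad\sum_{\lambda\in C}w(\lambda)\ge1\ \text{ for each clause }C.$$

**Observation 4.3.** *Given a weighting, set $v$ true exactly when $w(v)\ge1$. Then every literal of weight at least $1$ is true. If $w$ is integral or $\Phi$ is Horn, this assignment satisfies $\Phi$.*

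*Proof.* If $w(\bar v)\ge1$ then $w(v)\le0$, which gives the first claim. If $w$ is integral, every clause has a literal of weight at least $1$. If all negative literals of a Horn clause are false, they have weight at most $0$. The clause must then have a positive literal of weight at least $1$. ∎

Let $\Phi$ be normal. The ground set $Q$ has one element $\omega$, four elements $\alpha_v,\beta_v,s_v,t_v$ for each variable $v$, and a *block* $Y_C=\{a_C,b_C,c_C\}$ for each clause $C$. Put $Z_C=\{a_C,b_C\}$. Write the literals of $C$ as $\lambda_1,\lambda_2,\lambda_3$ and their variables as $v_1,v_2,v_3$. The *share* of $\lambda_1$ and of $\lambda_2$ in $C$ is $Y_C$. The share of $\lambda_3$ is $Z_C$.

For each variable $v$, start with $S_v=\{\alpha_v,\beta_v,s_v\}$ and $T_v=\{\alpha_v,\beta_v,t_v\}$, and enlarge these sets as follows.

- For a positive occurrence of $v$, add its share to both sets.
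- For a negative occurrence in a clause $C$, add $a_C$ to $S_v$ and the rest of its share to $T_v$.

Put $W_v=S_v\cap T_v$ and $W_{\bar v}=S_v\cup T_v$. Thus $W_\lambda$ contains all shares of $\lambda$. Let $m_\lambda$ be $55$ for a positive literal and $58$ for a negative one. The *prescriptions* for a set function $\varphi$ on $Q$ are the equations
$$\begin{gathered}
\varphi(Q)=\varphi(Q-q)=60,\qquad\varphi(S_v)=\varphi(T_v)=57,\\
\varphi(\{\alpha_{v_1},\alpha_{v_2}\})=\varphi(\{c_C,\alpha_{v_3}\})=60,\qquad
\varphi(Z_C)=m_{\lambda_1}+m_{\lambda_2}+m_{\lambda_3}-119,
\end{gathered} \tag{5}$$
for all $q\in Q$, all variables $v$ and all clauses $C$.

**Proposition 4.4.** *If a submodular function $\varphi$ satisfies (5), then $w(\lambda)=\varphi(W_\lambda)-m_\lambda$ is a weighting.*

*Proof.* The equations $\varphi(Q)=\varphi(Q-q)$ make $\varphi$ monotone. Submodularity on $S_v,T_v$ gives $\varphi(W_v)+\varphi(W_{\bar v})\le114$, that is, $w(v)+w(\bar v)\le1$. For a clause $C$, submodularity and monotonicity give
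$$\varphi(W_{\lambda_1})+\varphi(W_{\lambda_2})\ge\varphi(Y_C)+60,\qquad
\varphi(Y_C)+\varphi(W_{\lambda_3})\ge\varphi(Z_C)+60.$$
Adding them gives $w(\lambda_1)+w(\lambda_2)+w(\lambda_3)\ge1$. ∎

Let $\mathcal F$ consist of $Q$, all singletons, all subsets of blocks, and the *variable sets* $W_v,S_v,T_v,W_{\bar v}$. By normality, variable sets of different variables intersect in a subset of one block. So $\mathcal F$ is closed under intersection.

**Proposition 4.5.** *For every satisfying assignment $y$ there is an integer polymatroid function $\varphi_y$ that satisfies (5) and has $\varphi_y(W_\lambda)=m_\lambda+y(\lambda)$ for all literals. Its closed sets are the members of $\mathcal F$, and it has value $30$ on singletons.*

*Proof.* We apply (F1) to $\rho=60-\kappa$, where $\kappa$ is given by the following table.

| Member of $\mathcal F$ | Value of $\kappa$ |
|---|---|
| $\varnothing$ | $60$ |
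| singleton | $30$ |
| pair in $Y_C$ other than $Z_C$ | $15$ |
| $Z_C$ | $\sum_{i=1}^3(60-m_{\lambda_i})-1$, at most $14$ |
| $Y_C$ | $\kappa(W_{\lambda_1})+\kappa(W_{\lambda_2})$, at most $10$ |
| $W_v$ | $5-y(v)$ |
| $S_v$, $T_v$ | $3$ |
| $W_{\bar v}$ | $2-y(\bar v)$ |
| $Q$ | $0$ |

Since $y$ satisfies $C$, we have
$$\kappa(Z_C)\ge\kappa(Y_C)+\kappa(W_{\lambda_3}). \tag{6}$$
Every member of $\mathcal F$ that properly contains $Y_C$ contains $W_{\lambda_1}$ or $W_{\lambda_2}$. Every member that properly contains $Z_C$ contains $Y_C$ or $W_{\lambda_3}$. For negative occurrences, these two statements use that neither $S_v$ nor $T_v$ contains both $a_C$ and $b_C$. With the table and (6), they show that $\kappa$ is strictly decreasing.

Let $F,G\in\mathcal F$ be incomparable, and put $J=F\cap G$. If $J$ is a variable set, then $\{F,G\}=\{S_v,T_v\}$ for some $v$, and (2) holds with equality. In all other cases we show the stronger inequality $\kappa(F)+\kappa(G)\le\kappa(J)$.

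- If $J=\varnothing$, each term is at most $30$.
- If $J$ is a singleton, each term is at most $15$.
- If $J$ is a pair in $Y_C$ other than $Z_C$, at most one of $F,G$ is $Y_C$. The sum is at most $10+5$.
- If $J=Z_C$, one of $F,G$ contains $Y_C$ and the other contains $W_{\lambda_3}$. Apply (6).
- If $J=Y_C$, one of $F,G$ contains $W_{\lambda_1}$ and the other contains $W_{\lambda_2}$. Apply the definition of $\kappa(Y_C)$.

So $\varphi_y=\rho\circ\operatorname{cl}$ is a polymatroid function with closed sets $\mathcal F$. The two pairs with prescribed value $60$ in a clause have closure $Q$. They are disjoint, so every set $Q-q$ contains one of them. The other required values appear in the table. ∎

### 4.3 Exponentially Many Functions in One

Consider families $(\varphi_u)_{u\in\{0,1\}^n}$ of set functions on $Q$, where $n\ge4$. We impose requirements of two kinds.

- An *invariance requirement* $(Y,i)$ says that $\varphi_u(Y)$ never changes when the bit $u_i$ is flipped.
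- A *value requirement* $(u,Y,c)$, with $c\in\{0,\dots,60\}$, says that $\varphi_u(Y)=c$.

**Proposition 4.6.** *From a nonempty list of requirements one can compute a nonempty list of flags of a common height with the two properties below. The running time and the height are polynomial in $|Q|$, $n$ and the number of requirements.*

1. *If a family of integer polymatroid functions with values at most $60$ meets the requirements, then an integer polymatroid function fits all the flags strictly.*
2. *If an (integer) polymatroid function fits all the flags, then a family of (integer) submodular functions meets the requirements.*

*Proof.* We first build a function $f$ from a family as in part 1. We then choose flags along which the values of $f$ can be computed without knowing the family.

*Addresses.* Let $D=\{e_1,\bar e_1,\dots,e_n,\bar e_n\}$ and $D^i=D\setminus\{e_i,\bar e_i\}$. The *address* of $u$ is
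$$D_u=\{e_i:u_i=1\}\cup\{\bar e_i:u_i=0\}.$$
Put $m=|Q|+2n$ and
$$\theta(a,b)=120m(a+b)-120\Bigl(ab+\binom b2\Bigr).$$
For $Y\subseteq Q$ and $G\subseteq D$, let $\psi(Y\cup G)=\varphi_u(Y)$ if $G=D_u$, and let it be $0$ if $G$ is not an address. Define
$$F(Y\cup G)=\theta(|Y|,|G|)+\psi(Y\cup G).$$

Adding an element increases $\theta$ by at least $120$, so $F$ is monotone. It suffices to check submodularity on *squares* $U,\ U+p,\ U+p',\ U+p+p'$. If $p,p'\in Q$, it follows from the submodularity of the $\varphi_u$, as $\theta$ is affine in $a$. Otherwise $\theta$ has slack $120$, which absorbs the contribution of $\psi\in[0,60]$. So $F$ is a polymatroid function, with values at most $K:=120m^2+60$.

*Charts.* For each invariance requirement $(Y,i)$ add a new element $\tau$. Let $X$ be the resulting ground set. The *charts* are $Q\cup D$ and, for each such requirement, the two sets
$$Y\cup D^i+e+\tau\qquad(e\in\{e_i,\bar e_i\}).$$
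Within such a chart, $\tau$ will act as a copy of $Y+e$. Call a set *bad* if it lies in no chart. Define
$$f_0(U)=\begin{cases}
F(U)&\text{if }U\subseteq Q\cup D,\\
F((U-\tau)\cup Y+e)&\text{if }\tau\in U\subseteq Y\cup D^i+e+\tau,\\
0&\text{if }U\text{ is bad.}
\end{cases}$$
If $U$ contains $\tau$ and lies in both of its charts, the two definitions agree because the family meets the requirement $(Y,i)$. Replacing $\tau$ by $Y+e$ preserves unions and inclusions, and $F$ is monotone and submodular. Hence $f_0$ is submodular on the subsets of each chart.

*Extension.* Every bad set contains a bad set of one of the forms $\{\tau,\tau'\}$, $\{\tau,q\}$ with $q\in Q\setminus Y$, or $\{\tau,e_i,\bar e_i\}$. Let $\nu(U)$ count the bad subsets of $U$ of size at most five. The quantity
$$\nu(U+p+p')-\nu(U+p)-\nu(U+p')+\nu(U)$$
counts those bad subsets of $U+p+p'$ of size at most five that contain both $p$ and $p'$. It is at least $1$ if $U+p+p'$ is bad. Otherwise the whole square lies in a chart, where $\nu$ vanishes. Since $0\le f_0\le K$, the function
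$$f(U)=f_0(U)-2K\nu(U)+M|U|,\qquad M=K+2K|X|^5+1, \tag{7}$$
is submodular. By the choice of $M$ it is strictly increasing. So $f$ is an integer polymatroid function for which every set is closed.

*The flags.* Each flag consists of the prefixes of an ordering of $X$.

- For an invariance requirement $(Y,i)$, consider the five sets $Y+\tau$, $Y+e$ and $Y+e+\tau$, where $e\in\{e_i,\bar e_i\}$. For each of them, list that set first, then $D^i$ starting with some pair $e_j,\bar e_j$, and then the rest of $X$.
- For a value requirement $(u,Y,c)$, list $Y$, then $D_u$, then the rest of $D$, and then the rest of $X$.

A prefix of the first kind has at most two elements of $D$ or contains a pair $e_j,\bar e_j$. As $n\ge4$, its part in $D$ is not an address, even after $\tau$ is replaced. In an ordering of the second kind, the only prefix that involves an address is $Y\cup D_u$, where $\psi=c$. So (7) can be evaluated on every prefix from the requirements alone. We take these numbers as the values of the flags.

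The choice of $M$ uses only the bounds $0\le f_0\le K$. Thus the numbers increase strictly along each ordering whether or not a family exists. All the flags end with the same polynomially bounded number. Part 1 follows.

*The converse.* Let $f'$ fit the flags, and consider an invariance requirement $(Y,i)$ and $e\in\{e_i,\bar e_i\}$. For $G=\varnothing$ and for $G=D^i$, the values of the flags give
$$f'(Y\cup G+e+\tau)-f'(Y\cup G+e)=M,\qquad f'(Y\cup G+e+\tau)-f'(Y\cup G+\tau)=M.$$
By submodularity both left-hand sides are nonincreasing in $G$. So the equations hold for every $G\subseteq D^i$, and
$$f'(Y\cup G+e_i)=f'(Y\cup G+\tau)=f'(Y\cup G+\bar e_i).$$
The submodular functions
$$\varphi_u(Y)=f'(Y\cup D_u)-\theta(|Y|,n)-M(|Y|+n)$$
therefore meet the invariance requirements. The flags of the second kind give the value requirements. These functions are integer-valued if $f'$ is. ∎

### 4.4 Dependency Formulas

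A *dependency formula* consists of a CNF formula $\Phi$, an integer $n\ge0$ in unary, a set $\operatorname{dep}(v)\subseteq[n]$ for each variable, and a list of *pins* $(u,\lambda)$, where $u\in\{0,1\}^n$ and $\lambda$ is a literal. A *solution* is a family of satisfying assignments $(y_u)_{u\in\{0,1\}^n}$ such that $y_u(v)$ depends only on the bits of $u$ in $\operatorname{dep}(v)$, and $y_u(\lambda)=1$ for each pin $(u,\lambda)$.

The next lemma is a standard tableau argument. We include it to obtain the exact form we need.

**Lemma 4.7.** *For normal $\Phi$, deciding whether there is a solution is NP-hard when $n=0$ and only positive literals are pinned. For $n\ge4$ part of the input it is NEXP-hard, and it is EXP-hard if $\Phi$ is also Horn.*

*Proof.* We ignore normality at first. For $n=0$, use 3-SAT.

For a language in NEXP, acceptance of a word means that a $2^p\times2^p$ table, with $p$ polynomial, can be filled from a fixed alphabet as follows [20, Chapter 20]. The first row and the boundary columns hold fixed symbols, computable in polynomial time, except for a segment of *witness cells* in the first row that hold arbitrary bits. Every other cell is a fixed function $\delta$ of the three cells above it. No cell holds a rejecting symbol. For a language in EXP there are no witness cells.

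Take $n=8p$, and read $u$ as four cell positions $u^0,\dots,u^3$. For each symbol $\sigma$ and each $i$, introduce a variable $z^i_\sigma$ that depends only on $u^i$. For each bit $j$, introduce two variables with dependency set $\{j\}$. Pins at the all-zero and all-one vectors make them equal to $u_j$ and $1-u_j$.

A polynomial-time predicate of $u$ has a polynomial-size AND/OR circuit in these bit variables. Give each gate a variable with dependency set $[n]$. Add Horn clauses saying that an AND gate is true if both inputs are, and that an OR gate is true if either input is. Denote the output variable by the predicate in brackets. It must be true whenever the predicate holds, and it can be set equal to the predicate. Now add the clauses

- $[u^i=u^j]\wedge z^i_\sigma\to z^j_\sigma$;
- $[u^0\text{ has the fixed symbol }\sigma]\to z^0_\sigma$;
- $[u^0\text{ is a witness cell}]\to z^0_0\vee z^0_1$, omitted for a language in EXP;
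- $[u^1,u^2,u^3\text{ are the cells that determine }u^0]\wedge z^1_\alpha\wedge z^2_\beta\wedge z^3_\gamma\to z^0_{\delta(\alpha,\beta,\gamma)}$;
- $\neg z^0_\sigma$ for each rejecting symbol $\sigma$.

An accepting table gives a solution. Conversely, given a solution, call $\sigma$ *present* at a cell if $z^i_\sigma$ is true when $u^i$ is that cell. By the first clauses this does not depend on $i$. Choose a present bit in each witness cell. By induction on the rows, every symbol of the resulting table is present at its cell, so none is rejecting. Only the witness clause is not Horn.

Three steps make the formula normal.

1. While a clause has more than three literals, replace two negative literals $\neg a\vee\neg b$ by $\neg c$, with $c$ new, and add $a\wedge b\to c$.
2. Replace each occurrence of a literal $\lambda$ by a literal $\lambda'$ of the same sign on a new variable, and add $\lambda'\to\lambda$.
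3. Pad short clauses with negations of new variables that are pinned true.

The variables of the first two steps have dependency set $[n]$, and those of the third have dependency set $\varnothing$. All steps preserve solvability, unsolvability and the Horn property. ∎

*Proof of Theorem 4.1.* For part 1, take a normal formula with $n=0$ from Lemma 4.7. We use the following flags on $Q$. In each of them, $F_i$ is the closure in $\mathcal F$ of the first $i$ elements.

| Elements | Values | Taken for |
|---|---|---|
| $(\alpha_v,s_v,\omega)$ and $(\alpha_v,t_v,\omega)$ | $30,57,60$ | each variable |
| $(\alpha_v,\beta_v,\omega)$ | $30,56,60$ | each pinned variable |
| $(a_C,b_C,\omega)$ | $30,\ \sum_i m_{\lambda_i}-119,\ 60$ | each clause |
| $(\alpha_{v_1},\alpha_{v_2})$ and $(c_C,\alpha_{v_3})$ | $30,60$ | each clause |

For a solution $y$, the function $\varphi_y$ of Proposition 4.5 fits these flags strictly. Conversely, an integer polymatroid function that fits them satisfies (5) and has value $56$ on $W_v$ for each pinned $v$. Proposition 4.4 and Observation 4.3 then give a solution. Lemma 4.2 completes the reduction.

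For parts 2 and 3, take a normal dependency formula with $n\ge4$, which is Horn in part 3. Impose the following requirements.

- For each set $Y$ with a prescribed value $c$ in (5), take $(\mathbf 0,Y,c)$ and $(Y,i)$ for all $i\in[n]$.
- For each variable $v$ and each $i\notin\operatorname{dep}(v)$, take $(W_v,i)$.
- For each pin $(u,\lambda)$, take $(u,W_\lambda,m_\lambda+1)$.

Apply Proposition 4.6 and then Lemma 4.2. If $(y_u)$ is a solution, the functions $\varphi_{y_u}$ meet the requirements, so the closure instance has an integer realization.

Conversely, a realization yields submodular functions $\varphi_u$ that meet the requirements. They are integer-valued if the realization is. Proposition 4.4 gives weightings $w_u$ in which $w_u(v)$ depends only on the bits in $\operatorname{dep}(v)$, and $w_u(\lambda)=1$ for each pin $(u,\lambda)$. If the realization is integer-valued or $\Phi$ is Horn, Observation 4.3 rounds these weightings to a solution. ∎

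## 5 The Complexity of Recognition

*Proof of Theorem 1.4.* Use Theorem 4.1(2), or Theorem 4.1(3) for a language in EXP. Then apply Theorem 3.2 with $k=cs^4$. Since $N=O(s^4k^8)$, a large enough absolute constant $c$ gives $N\le k^9$. ∎

*Proof of Theorem 1.5.* Combine Theorem 4.1(1) with Theorem 3.2 for the fixed $k$. The rank is the stated constant, so all members of $\mathcal I$ can be listed in polynomial time.

If $\mathcal I$ has rank $R$, truncating both matroids to rank at most $R$ leaves their intersection unchanged. For fixed $R$, their lists of independent sets form a certificate that can be checked in polynomial time. ∎

*Proof of Theorems 1.2 and 1.3.* All the classes named in these theorems contain the matroid intersection polytopes, and submodular flow polyhedra are lattice polyhedra in the sense of Definition 1.1. So Theorem 1.4 gives all the hardness statements.

For the upper bounds, let the input have $m$ inequalities in $N$ variables and describe $P$. For matroid intersection polytopes, guess the two matroids as lists, check the axioms, and compare their rank inequalities with the input by linear programming. This takes exponential time.

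The empty polyhedron belongs to the remaining classes, so assume $P\ne\varnothing$. In these classes a representation consists of one or two systems
$$a(Z)x\le f(Z)\qquad(Z\in\mathcal R),$$
with $f$ submodular on a ring family $\mathcal R$, together with a box in the case of flows.

For flows we may assume that the digraph has at most $2N$ nodes, since isolated nodes can be eliminated by minimizing $f$ over them. For g-polymatroids we use Fujishige's theorem [14] that the nonempty ones are exactly the projections of base polyhedra along one coordinate. Here $\mathcal R$ is a family of subsets of $E+e_0$, and $f(\varnothing)=f(E+e_0)=0$. The row $a(Z)$ is $\chi_Z$ if $e_0\notin Z$, and $-\chi_{E\setminus Z}$ otherwise.

Suppose that a representation exists. By LP duality and Carathéodory's theorem, each input inequality follows from at most $N$ inequalities of the representation, each of which is tight somewhere on $P$. So at most $mN$ such inequalities describe $P$.

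Enumerate all choices of the digraph and of these selected sets and bounds. There are exponentially many choices. Each selected right-hand side must be the maximum of its left-hand side over $P$, so we can check whether the selected inequalities describe $P$.

We may drop the unselected bounds. We may also shrink each $\mathcal R$ to the ring family generated by its selected sets, keeping $\varnothing$ and $E+e_0$ for a g-polymatroid. It remains to decide whether there is a submodular $f$ on this family that takes the required values on those sets and satisfies
$$f(Z)\ge\sup_{x\in P}a(Z)x\qquad(Z\in\mathcal R).$$
This is a linear program of exponential size, which gives membership in EXP. For integer data, we also check that the selected bounds are integers, and the program becomes an integer program of exponential size. This gives membership in NEXP. ∎

## 6 Open Questions

We made no attempt to minimize the rank 122 in Theorem 1.5. What is the least rank at which deciding $\mu(\mathcal I)\le2$ is NP-hard? If the input lists the minimal dependent sets and the rank is unbounded, the problem is NP-hard by Theorem 1.5 and lies in NEXP. Its exact complexity is open.

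For lattice polyhedra we proved only a lower bound. An upper bound seems to require control of the size of the lattice in a representation.

Finally, does Theorem 1.6 have an analogue for polyhedra that are not full-dimensional, or for submodular flow polyhedra? Theorem 1.3 rules out recognizing these in polynomial time, but it may still be possible to certify their box-total dual integrality efficiently.
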